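# Nesterov's Momentum Accelerates Deep ReLU Networks at Nearly Optimal Over-parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

The known acceleration guarantee for Nesterov's momentum on deep ReLU networks needs a hidden layer of width at least $n^{5.5}$ for $n$ samples, and a shrunken output layer. We prove acceleration at width nearly linear in $n$, with He's initialization and all layers trained. The labels are arbitrary, the inputs are arbitrary points perturbed by Gaussian noise, and the wide layer follows a bottleneck. In polylogarithmic input dimension, $\tilde O(n)$ parameters suffice, which is optimal up to logarithmic factors. Nesterov's momentum then fits the data in $\tilde O(\sqrt n)$ iterations, while gradient descent with stable step sizes needs $\tilde\Omega(n)$ iterations on random labels. The main tool is an inverse inequality that bounds the sensitivity of a network to its hidden weights by the size of its outputs.

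## 1 Introduction

Momentum is part of almost every optimizer used in deep learning, although the classical explanation of its speed relies on convexity. The loss of a deep ReLU network is neither convex nor differentiable. *Does momentum provably speed up training when such a network is initialized in the usual way and is barely large enough to fit the data?*

Convergence of gradient descent is usually derived from the Polyak–Łojasiewicz (PL) inequality [13, 17]. This inequality cannot explain acceleration, because gradient descent is already optimal on smooth PL functions [24]. Liao and Kyrillidis [12] found more structure: the loss is strongly convex in part of the output layer, and the other weights act as a perturbation. This gave the first accelerated rate for deep ReLU networks.

For inputs in $\mathbb R^{d_0}$, their theorem requires a last hidden layer of width $m=\Omega(n^{4.5}\max\{n,d_0^2\})$. It uses output weights of variance $m^{-3/2}$ in place of the standard order $1/m$, and it establishes the speedup by comparing two upper bounds. Counting degrees of freedom, by contrast, asks for only $n$ parameters.

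**Our contribution.** We close this gap in $n$ for smoothed inputs, and we prove that the speedup over gradient descent is real.

**Theorem (Informal statement of Theorems 6 and 7).** *Take a ReLU network of fixed depth, with hidden layers of polylogarithmic width that end in a bottleneck, followed by one hidden layer of width $\tilde\Theta(nd_0^2)$. Perturb arbitrary inputs by Gaussian noise of inverse polylogarithmic relative size, and train all layers from He's initialization. With high probability, for all bounded labels, Nesterov's momentum satisfies*
$$f(w_t)\le 3\Big(1-\frac1{50\sqrt\kappa}\Big)^t f(w_0),$$
*where $f$ is the squared loss and $\kappa=\tilde\Theta(n)$ is the condition number of the initial tangent kernel. On random labels, gradient descent with stable step sizes needs $\tilde\Omega(n)$ iterations to reach mean squared error $1/4$.*

Without smoothing or a bottleneck, we obtain quadratic width whenever the initial features are nondegenerate. The table shows the dependence on $n$ only.

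| Result | Method | Variance of output weights | Width |
|---|---|---|---|
| Nguyen [17] | gradient descent | $m^{-4/3}$ | $n^3$ |
| Liao and Kyrillidis [12] | Nesterov | $m^{-3/2}$ | $n^{5.5}$ |
| Theorem 5 | Nesterov | standard | $n^2$ |
| Theorem 6 (smoothed inputs, bottleneck) | Nesterov | standard | $n$ |

Below quadratic width, the Jacobian varies by more than its least singular value near initialization, so the usual perturbation argument fails. We show that momentum needs an accurate linearization only *between points of moderate loss*, and that this property survives down to linear width.

### 1.1 Related Works

**Convergence in neural network training.** Nguyen [17] controls gradient descent through the least singular value of the last hidden layer, as do [12] and we. Besides the cubic bound above, he obtains linear width from a rescaled initialization. Bombari, Amani and Mondelli [3] reach $\tilde O(n)$ parameters for smooth activations, using duplicated neurons and amplified output weights. Neither work treats momentum. Outside [12], accelerated rates are known for very wide two-layer networks and for linear networks [15, 21, 23].

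**Convergence of Nesterov's momentum.** Under the PL inequality, momentum accelerates locally near the minimizers of a sufficiently smooth function [6, 11]. Nonlocal results use conditions under which the gradient aims at a minimizer [7, 10]; see also [14]. Aujol et al. [1] prove acceleration for convex functions with quadratic growth and non-unique minimizers. Our Theorem 3 is a perturbation-tolerant result of that type, built from standard potentials [2]. Its main assumption is related to the tangential cone condition of inverse problems [8].

**Inverse inequalities.** Bounding derivatives by function values is classical for polynomials on convex bodies [22] and for kernel expansions [16]. Our main new ingredient, Lemma 8, is such a bound for a finite ReLU network on its training set, uniformly over nearby weights. The input model is the smoothed analysis of Spielman and Teng [19].

## 2 Problem Setup and Assumptions

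**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. We set $s_{\min}(A)=\min_{|x|=1}|A^\top x|$.

Let $r:\mathbb R^P\to\mathbb R^n$ be a continuous residual map with zero set $Z$, and let $f=\frac12|r|^2$. At each $w$ we are given an $n\times P$ matrix $J(w)$, and we put $g(w)=J(w)^\top r(w)$. For a network, $J$ is computed by backpropagation. Nesterov's momentum is
$$w_{t+1}=\bar w_t-\eta g(\bar w_t),\qquad \bar w_{t+1}=w_{t+1}+\beta(w_{t+1}-w_t),\qquad \bar w_0=w_0. \tag{1}$$

Fix $0<\mu\le L$, $0<\epsilon\le 1/10$, and $B>0$ with $B\ge|r(w_0)|$. Our assumptions concern only the set
$$\mathcal D=\{w:\ |w-w_0|\le 40B/\sqrt\mu,\ \ |r(w)|\le 5B\}.$$

**Assumption 1.** $\|J(w)\|\le\sqrt L$ for $w\in\mathcal D$.

**Assumption 2.** $\operatorname{dist}(w,Z)\le|r(w)|/\sqrt\mu$ for $w\in\mathcal D$.

**Assumption 3.** $|r(w')-r(w)-J(w)(w'-w)|\le\epsilon\sqrt\mu\,|w'-w|$ for $w,w'\in\mathcal D$.

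The set $\mathcal D$ need not be convex, and $r$ need not be differentiable. The tolerance $\epsilon$ does not depend on $L/\mu$.

## 3 Accelerated Convergence under Linearization on a Sublevel Set

### 3.1 Warmup: Gradient Descent Moves Slowly

The assumptions imply a PL inequality and a descent estimate.

**Lemma 1.** *Let Assumptions 1–3 hold, and let $w\in\mathcal D$ satisfy $|w-w_0|\le35B/\sqrt\mu$. Then $|g(w)|\ge(1-\epsilon)\sqrt\mu\,|r(w)|$. If $\eta>0$ and $w^+=w-\eta g(w)\in\mathcal D$, then*
$$f(w^+)\le f(w)-\Big(1-\frac{\epsilon}{1-\epsilon}-\frac{(1+\epsilon)^2}{2}\eta L\Big)\eta|g(w)|^2 .$$

Since each step uses up part of the loss, gradient descent cannot travel far. This will give our lower bound.

**Lemma 2.** *Let Assumptions 1–3 hold with $\epsilon\le10^{-3}$. For any step sizes $\eta_t\in(0,1.95/L]$ and all $t\le L/\mu$, gradient descent satisfies $w_t\in\mathcal D$ and $|w_t-w_0|\le7B\sqrt{t/L}$.*

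### 3.2 Acceleration of Nesterov's Momentum

**Theorem 3.** *Let Assumptions 1–3 hold, $0<\eta\le 1/(2L)$, and $0\le\beta\le1-\sqrt{\eta\mu}$. Then the iterates (1) stay in $\mathcal D$, and*
$$f(w_t)\le3\Big(1-\frac{\eta\mu}{16(1-\beta)}\Big)^tf(w_0).$$

With $\eta=1/(2L)$ and the largest admissible $\beta$, the rate is $1-\Theta(\sqrt{\mu/L})$. The proofs for this section are in Appendix A.

## 4 Realization of Assumptions 1–3 by Deep ReLU Networks

Let $\sigma(z)=\max\{z,0\}$. The network has $H+2$ layers, with $H\ge1$ fixed. Its first $H$ layers form the *backbone*
$$h^0=x,\qquad z^\ell=W_\ell h^{\ell-1},\qquad h^\ell=\sigma(z^\ell),\qquad W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}} .$$
Write $u=(W_1,\dots,W_H)$ and $k=d_H$, and let $h_i=h_i(u)$ be the value of $h^H$ on input $x_i$.

The backbone is followed by a wide layer $V\in\mathbb R^{m\times k}$ with rows $v_j$, and by output weights $a\in\mathbb R^m$. With $\omega=(u,V)$, $w=(\omega,a)$ and labels $y\in\mathbb R^n$, set
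$$\Phi(\omega)_{ij}=\sigma(\langle v_j,h_i\rangle),\qquad r(w)=\Phi(\omega)a-y,\qquad J(w)=[\,M(\omega,a),\ \Phi(\omega)\,].$$
Here $M(\omega,a)$ is the backpropagation Jacobian with respect to $\omega$, with $\sigma'(0)=0$. It is linear in $a$.

We use He's initialization [9]: all weights are independent centered Gaussians with variance $2/\text{fan-in}$. Let $\Phi_0=\Phi(\omega_0)$ and $\alpha=s_{\min}(\Phi_0)$. Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of the tangent kernel $J(w_0)J(w_0)^\top$, and let $\kappa=\lambda_{\max}/\lambda_{\min}$. We assume $m\ge n\ge8$ and $|y|\le\sqrt n$, and take $B=\sqrt n+|\Phi_0a_0|$.

**Lemma 4.** *Let $\epsilon_0=10^{-4}$, $\alpha>0$ and $R\ge41B/\alpha$. Suppose that, whenever $|\omega'-\omega_0|\le R$:*

*(i) $|(\Phi(\omega')-\Phi_0)\delta|\le\epsilon_0(|\Phi_0\delta|+\alpha|\delta|)$ for all $\delta\in\mathbb R^m$;*

*(ii) $\|M(\omega',a)\|\le\epsilon_0\alpha$ for all $w=(\omega,a)$ with $|w-w_0|\le R$ and $|r(w)|\le5B$.*

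*Then Assumptions 1–3 hold with $L=1.01\lambda_{\max}$, $\mu=0.99\lambda_{\min}$ and $\epsilon=10^{-3}$. Consequently, for $\eta=1/(3\lambda_{\max})$ and every $\beta\in[0,1-1/\sqrt\kappa]$,*
$$f(w_t)\le3\Big(1-\frac1{50(1-\beta)\kappa}\Big)^tf(w_0)\qquad\text{for all }t\ge0. \tag{2}$$

For a noise level $\varsigma\in(0,1]$, define
$$\bar d=\max\{d_1,\dots,d_H\},\qquad \Gamma=\bar d\log(m)/\varsigma .$$
Constants $c,C$ depend only on $H$ and may change between occurrences. **We write $X\lesssim Y$ when $X\le\Gamma^CY$**, and $X\approx Y$ when both $X\lesssim Y$ and $Y\lesssim X$. The constants $C_0,C_1,C_2$ below are sufficiently large and depend only on $H$. The exponents hidden in $\lesssim$ do not depend on them.

### 4.1 Arbitrary Inputs at Quadratic Width

**Theorem 5.** *Fix any inputs with $|x_i|\le\sqrt{d_0}$ and any backbone widths. Put $\varsigma=1$ and $\lambda=\alpha^2/m$. With probability at least $1-1/n$ the following holds: if $\lambda>0$ and $m\ge(nd_0/\lambda)^2\Gamma^{C_1}$, then (2) holds for all $|y|\le\sqrt n$.*

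The proof in [12] uses $\lambda=\Omega(1)$. In that case Theorem 5 requires quadratic width in $n$.

### 4.2 Smoothed Inputs at Linear Width

**Assumption 4.** The inputs are $x_i=\bar x_i+\varsigma\xi_i$, where the $\bar x_i$ are fixed with $|\bar x_i|\le\sqrt{d_0}$. The $\xi_i\sim\mathcal N(0,I)$ are independent of each other and of the weights. The widths satisfy
$$k\ge C_0\log n,\qquad d_\ell\ge C_0k\quad(0\le\ell<H),\qquad m\ge n\,d_0^2\,\Gamma^{C_1}.$$

The noise is drawn once, before training. The points $\bar x_i$ may coincide, so Gaussian inputs are a special case.

**Theorem 6 (Main theorem).** *Under Assumption 4, with probability at least $1-1/n$, we have $\kappa\approx n$, and (2) holds simultaneously for all $|y|\le\sqrt n$. In particular, $\eta=1/(3\lambda_{\max})$ and $\beta=1-1/\sqrt\kappa$ give*
$$f(w_t)\le3\Big(1-\frac1{50\sqrt\kappa}\Big)^tf(w_0).$$

**Theorem 7.** *Let Assumption 4 hold, and let $y$ be uniform in $\{\pm1\}^n$, independently of the inputs and weights. With probability at least $1-1/n$, gradient descent with any step sizes $\eta_t\in(0,1.9/\lambda_{\max}]$ satisfies $f(w_t)>n/8$ for all $1\le t\le n\Gamma^{-C_2}$.*

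Nesterov's momentum reaches the loss $n/8$ in $\lesssim\sqrt n$ steps, since $f(w_0)\lesssim n$. The speedup is therefore quadratic, on the same network and from the same initialization. The step sizes in Theorem 7 extend nearly to the linear stability limit $2/\lambda_{\max}$.

If $d_0$, $\bar d$ and $1/\varsigma$ are polylogarithmic in $n$, then $n\operatorname{polylog}n$ parameters suffice. No network with $P<n$ parameters can fit all label vectors, because a locally Lipschitz image of $\mathbb R^P$ has measure zero in $\mathbb R^n$.

### 4.3 Technical Difficulty

In this discussion we suppress $d_0$. At initialization $\alpha\approx\sqrt m$ and $\|\Phi_0\|\approx\sqrt{mn}$. The radius in the definition of $\mathcal D$ is $\approx\sqrt{n/m}$.

**Difficulty 1.** *The Jacobian is not nearly constant, even on $\mathcal D$.* Multiply $W_H$ by $1+s$ and divide $a$ by $1+s$, with $s\approx\sqrt{n/m}$. The residual is unchanged, but $\Phi$ changes by $\approx n$ in operator norm. This is small compared with $\alpha$ only if $m\gtrsim n^2$. Condition (i) of Lemma 4 allows such changes because it measures them relative to $\Phi_0$.

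**Difficulty 2.** *Training the output layer can amplify the hidden layers.* A displacement $\delta=a-a_0$ of length $\sqrt{n/m}$ can have $\|M(\omega,\delta)\|\approx n$. Treating the hidden weights as a perturbation throughout a ball again requires $m\gtrsim n^2$.

The next lemma shows that this amplification occurs only when the outputs, and hence the loss, are very large.

**Lemma 8 (Inverse inequality).** *Under Assumption 4, there is a deterministic $R_0\gtrsim d_0^{-1/2}$ such that the following holds with probability at least $1-n^{-3}$. For all $R\in[1/m,R_0]$, all $|\omega-\omega_0|\le R$ and all $\delta\in\mathbb R^m$,*
$$\|M(\omega,\delta)\|\lesssim\sqrt{d_0}\,\big(|\Phi(\omega)\delta|+\sqrt{md_0}\,|\delta|\big), \tag{3}$$
$$\|M(\omega,a_0)\|\lesssim\sqrt{d_0}\,\big(\sqrt{nd_0}+\sqrt{mR}\,\big). \tag{4}$$

On $\mathcal D$, both $|\Phi(\omega)\delta|$ and $\sqrt m|\delta|$ are $\lesssim\sqrt n$. Thus (3) replaces the bound $n$ in Difficulty 2 by $\sqrt n$. Integrating (3) along segments also gives condition (i).

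### 4.4 Proof Overview

To prove Lemma 8, we split the activation of the wide layer into high and low frequencies. The high-frequency features of distinct samples are almost uncorrelated, so their matrix has norm $\lesssim\sqrt m$.

For the low frequencies, we show that each sample lies in a linear region of the backbone that contains a sizeable ball. On that region, a small change of the input can imitate any small change of the backbone weights. This is where the bottleneck is used. The low-frequency network is close to a polynomial of degree $O(\log m)$ on short segments, so Markov's inequality bounds its input gradient by its values, in mean square over the noise.

Matrix concentration transfers this bound to the sample, for all $\delta$ at once. A net over the small backbone makes it uniform in $u$. A second frequency split handles the gates that change when $V$ moves. Appendices C–E give the details.

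## 5 Conclusion

Nesterov's momentum gives a quadratic speedup on deep ReLU networks with standard initialization and a nearly minimal number of parameters. The reason is that bounded outputs force the hidden layers to have low sensitivity, which makes the loss almost convex between points of a sublevel set.

The theorem has limits. As in [12, 17], the output layer dominates the tangent kernel, so the result does not describe feature learning. The exponent $C_1$ depends on the depth and is not optimized, and the factor $d_0^2$ matters in high dimension. Theorem 7 does not cover schedules with occasional very long steps. It remains open whether linear width suffices for acceleration without smoothing or without a bottleneck.

## References

[1] J.-F. Aujol, C. Dossal, H. Labarrière, A. Rondepierre. Heavy ball momentum for non-strongly convex optimization. arXiv:2403.06930, 2024.

[2] N. Bansal, A. Gupta. Potential-function proofs for gradient methods. *Theory of Computing* 15(4), 2019.

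[3] S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. arXiv:2205.10217, 2022.

[4] Y. Cho, L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

[5] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[6] Z. Feng, H. Yuan. Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak–Łojasiewicz inequality. arXiv:2603.21516, 2026.

[7] K. Gupta, S. Wojtowytsch. Nesterov acceleration in benignly non-convex landscapes. arXiv:2410.08395, 2024.

[8] M. Hanke, A. Neubauer, O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.* 72, 1995.

[9] K. He, X. Zhang, S. Ren, J. Sun. Delving deep into rectifiers. *ICCV*, 2015.

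[10] J. Hermant. Acceleration for Polyak–Łojasiewicz functions with a gradient aiming condition. arXiv:2602.10022, 2026.

[11] S. Kassing, S. Weissmann. Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak–Łojasiewicz inequality. arXiv:2410.16849, 2024.

[12] F. Liao, A. Kyrillidis. Provable accelerated convergence of Nesterov's momentum for deep ReLU neural networks. *ALT*, 2024. arXiv:2306.08109.

[13] C. Liu, L. Zhu, M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. arXiv:2003.00307, 2020.

[14] C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, Y.-A. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. arXiv:2306.02601, 2023.

[15] X. Liu, Z. Pan, W. Tao. Provable convergence of Nesterov's accelerated gradient method for over-parameterized neural networks. *Knowledge-Based Systems* 251, 2022.

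[16] H. Mhaskar, F. Narcowich, J. Prestin, J. Ward. $L^p$ Bernstein estimates and approximation by spherical basis functions. *Math. Comp.* 79, 2010.

[17] Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. *ICML*, 2021.

[18] S. Oymak, M. Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. arXiv:1902.04674, 2019.

[19] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *J. ACM* 51, 2004.

[20] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[21] J.-K. Wang, C.-H. Lin, J. Abernethy. A modular analysis of provable acceleration via Polyak's momentum. *ICML*, 2021.

[22] D. Wilhelmsen. A Markov inequality in several dimensions. *J. Approx. Theory* 11, 1974.

[23] Z. Xu, Y. Wang, T. Zhao, R. Ward, M. Tao. Provable acceleration of Nesterov's accelerated gradient for rectangular matrix factorization and linear neural networks. arXiv:2410.09640, 2024.

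[24] P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.

## Appendix A. Proofs for Section 3

Let $w,w'\in\mathcal D$ and $\Delta=w'-w$. Assumptions 1 and 3 give $|r(w')-r(w)|\le(1+\epsilon)\sqrt L|\Delta|$. Expanding the square in $f(w')$ yields
$$-\epsilon\sqrt\mu|r(w)||\Delta|\le f(w')-f(w)-\langle g(w),\Delta\rangle\le\epsilon\sqrt\mu|r(w)||\Delta|+\tfrac{(1+\epsilon)^2}2L|\Delta|^2. \tag{5}$$
If also $w'\in Z$, pairing the vector in Assumption 3 with $r(w)$ yields
$$\langle g(w),w-w'\rangle\ge|r(w)|^2-\epsilon\sqrt\mu|r(w)||\Delta|. \tag{6}$$

We also use a *continuation rule*. Suppose $w\in\mathcal D$, $|w'-w_0|\le40B/\sqrt\mu$, and $b:=|r(w)|+1.1\sqrt L|w'-w|<5B$. Then $w'\in\mathcal D$ and $|r(w')|\le b$. Indeed, a point of the segment $[w,w']$ with $|r|=5B$ would lie in $\mathcal D$ and contradict the Lipschitz bound above.

### A.1 Proof of Lemma 1

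By Assumption 2, a zero $w'$ nearest to $w$ lies in $\mathcal D$ and satisfies $|w-w'|\le|r(w)|/\sqrt\mu$. Then (6) gives the first claim. Substituting it in the upper bound of (5), with $\Delta=-\eta g(w)$, gives the second. ∎

### A.2 Proof of Lemma 2

We argue by induction, including the claim $|r(w_t)|\le B$. Step $t$ has length at most $1.95B/\sqrt L$, so $w_{t+1}\in\mathcal D$ by the continuation rule. Lemma 1 gives $f(w_{t+1})\le f(w_t)-\eta_t|g(w_t)|^2/50$. Hence
$$|w_{t+1}-w_0|^2\le\Big(\sum_{j\le t}\eta_j\Big)\Big(\sum_{j\le t}\eta_j|g(w_j)|^2\Big)\le\frac{1.95(t+1)}L\cdot25B^2\le\frac{49B^2(t+1)}{L}.\qquad∎$$

### A.3 Proof of Theorem 3

Put $\theta=1-\beta$, $q=\eta\mu/\theta$ and $s=q/\theta\le1$. Let $p_0=0$, $p_t=w_t-w_{t-1}$ and $\zeta_t=w_t+(\beta/\theta)p_t$. Then
$$p_{t+1}=\beta p_t-\eta g(\bar w_t),\qquad \zeta_{t+1}=\zeta_t-\frac\eta\theta g(\bar w_t),\qquad \zeta_t-\bar w_t=\frac{\beta^2}\theta p_t .$$
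Define
$$E_t=f(w_t)+\frac{|p_t|^2}{2\eta},\qquad D_t=\operatorname{dist}(\zeta_t,Z),\qquad \phi_t=E_t+sf(w_t)+\frac\mu2D_t^2 .$$
We have $\sqrt\mu|p_t|/\theta\le|p_t|/\sqrt\eta\le\sqrt{2E_t}$. When $w_t\in\mathcal D$, Assumption 2 therefore gives
$$\sqrt\mu D_t\le|r(w_t)|+|p_t|/\sqrt\eta\le2\sqrt{E_t},\qquad \phi_t\le4E_t. \tag{7}$$
Also $\phi_0\le3f(w_0)\le\frac32B^2$. It suffices to prove by induction that $w_t\in\mathcal D$ and
$$\phi_j-\phi_{j+1}\ge\max\Big\{\frac q{16}\phi_j,\ \frac\theta{8\eta}|p_j|^2\Big\}\qquad(j<t). \tag{8}$$
This is trivial for $t=0$. Assume it at time $t$.

**Step 1: the relevant points lie in $\mathcal D$.** The geometric mean of the two bounds in (8) is $\sqrt{\mu\phi_j/128}\,|p_j|$. Hence $|p_j|\le\sqrt{512/\mu}\,(\sqrt{\phi_j}-\sqrt{\phi_{j+1}})$, and $\sum_{j<t}|p_j|\le28B/\sqrt\mu$.

Since $E_t\le\frac32B^2$, we have $|r(w_t)|\le\sqrt3B$ and $|p_t|\le\sqrt{3\eta}\,B\le1.23B/\sqrt L$. Thus $|w_t-w_0|\le30B/\sqrt\mu$. The continuation rule gives $\bar w_t\in\mathcal D$ with $|r(\bar w_t)|\le3.1B$. The gradient step has length at most $1.55B/\sqrt L$, so the rule also gives $w_{t+1}\in\mathcal D$. A zero $w^*$ nearest to $\zeta_t$ is within $(\sqrt3+\sqrt6)B/\sqrt\mu$ of $w_t$, and so lies in $\mathcal D$.

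**Step 2: the potential decreases.** Abbreviate $g=g(\bar w_t)$, $p=p_t$, $\rho=|r(\bar w_t)|$ and $e=\sqrt\mu\rho/10$. Lemma 1, (5) and (6) give
$$f(w_{t+1})\le\tfrac12\rho^2-\tfrac\eta2|g|^2,\qquad \beta\langle g,p\rangle\ge\tfrac12\rho^2-f(w_t)-e|p|,$$
$$\langle g,\bar w_t-w^*\rangle\ge\rho^2-e(D_t+|p|/\theta).$$
Expand $|p_{t+1}|^2$ and use the first two inequalities. Since $1-\beta^2\ge\theta$,
$$E_{t+1}\le E_t-\frac\theta{2\eta}|p|^2+e|p|\le E_t-\frac\theta{4\eta}|p|^2+\frac q{100}\rho^2. \tag{9}$$
Next, $D_{t+1}\le|\zeta_{t+1}-w^*|$ gives
$$\frac\mu2D_{t+1}^2\le\frac\mu2D_t^2-q\langle g,\bar w_t-w^*\rangle-s\beta^2\langle g,p\rangle+\frac{s\eta}2|g|^2 .$$
Using all three inequalities and $s\theta=q$, we obtain
$$sf(w_{t+1})+\frac\mu2D_{t+1}^2\le sf(w_t)+\frac\mu2D_t^2-qf(w_t)-\frac q2\rho^2+qe\Big(D_t+\frac{2|p|}\theta\Big). \tag{10}$$
By (7), $e(D_t+2|p|/\theta)\le\frac12\rho\sqrt{E_t}\le\frac14(\rho^2+E_t)$. Adding (9) and (10), and using $q\le\theta$,
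$$\phi_t-\phi_{t+1}\ge\frac{3q}4f(w_t)+\frac\theta{8\eta}|p|^2\ge\frac q4E_t\ge\frac q{16}\phi_t .$$
This is (8) for $j=t$. ∎

## Appendix B. Proofs of Lemma 4 and Theorem 5

Along a segment in $\omega$, every pre-activation is continuous and piecewise polynomial. One that vanishes on an interval has zero derivative there. So, outside finitely many points of the segment,
$$\tfrac d{ds}\Phi(\omega_s)\delta=M(\omega_s,\delta)\,\dot\omega_s. \tag{11}$$

### B.1 Proof of Lemma 4

Condition (ii) at $w_0$ gives $\alpha^2\le\lambda_{\min}\le(1+\epsilon_0^2)\alpha^2$ and $\|\Phi_0\|^2\le\lambda_{\max}\le(1+\epsilon_0^2)\|\Phi_0\|^2$. In particular, $\mathcal D$ lies within distance $R$ of $w_0$.

Let $w=(\omega,a)\in\mathcal D$. Conditions (i) and (ii) give $\|J(w)\|\le(1+3\epsilon_0)\|\Phi_0\|\le\sqrt L$, which is Assumption 1.

On the $n$-dimensional row space of $\Phi_0$, condition (i) gives $|\Phi(\omega)\delta|\ge(1-2\epsilon_0)\alpha|\delta|$. Hence $s_{\min}(\Phi(\omega))\ge\sqrt\mu$. Solving $\Phi(\omega)\delta=-r(w)$ with least norm proves Assumption 2.

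For $w'=(\omega',a')\in\mathcal D$, the remainder in Assumption 3 equals
$$(\Phi(\omega')-\Phi(\omega))a'-M(\omega,a)(\omega'-\omega).$$
By (11) and (ii), its norm is at most $2\epsilon_0\alpha|\omega'-\omega|\le10^{-3}\sqrt\mu|w'-w|$. Theorem 3 now gives (2), since $\eta\mu=0.33/\kappa$. ∎

### B.2 Elementary bounds

From now on, "with high probability" means with failure probability at most $n^{-10}$. We intersect fewer than $100$ such events.

In the settings of both Theorem 5 and Assumption 4, Gaussian tail bounds give, with high probability at initialization,
$$\|W_\ell\|,\ |h^\ell(x_i)|,\ |v^0_j|\lesssim1\quad(\ell\ge1),\qquad |x_i|\lesssim\sqrt{d_0},\qquad |a_{0,j}|\lesssim m^{-1/2},\qquad B\lesssim\sqrt n. \tag{12}$$
The bounds on weights and activations persist for $|\omega-\omega_0|\le d_0^{-1/2}$. On this ball, the backbone pre-activations at each $x_i$ have Lipschitz constant $\lesssim\sqrt{d_0}$ in $u$.

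Let $S_{ij}=\sigma'(\langle v_j,h_i\rangle)$, and let $D_i=\operatorname{diag}(\sigma'(z^H(x_i)))$. Define
$$\Psi(\delta)=S\operatorname{diag}(\delta)V\in\mathbb R^{n\times k}.$$
Its rows satisfy $|\Psi_i(\delta)|\lesssim\sqrt m|\delta|$. The $i$-th entry of $M(\omega,\delta)(\dot u,\dot V)$ is
$$\langle D_i\Psi_i(\delta),\dot z^H(x_i)\rangle+\sum_j\delta_jS_{ij}\langle\dot v_j,h_i\rangle,$$
where $|\dot z^H(x_i)|\lesssim\sqrt{d_0}|\dot u|$. Therefore
$$\|M(\omega,\delta)\|\lesssim\sqrt{d_0}\Big(\sum_i|D_i\Psi_i(\delta)|^2\Big)^{1/2}+\sqrt n\,|\delta|. \tag{13}$$

### B.3 Proof of Theorem 5

By (12), $\lambda\lesssim1$. Take $R=41B/\alpha\lesssim\sqrt{n/(m\lambda)}$, which is at most $d_0^{-1/2}$ for large $C_1$. On the ball of radius $R$, (11) and (13) give
$$\|\Phi(\omega)-\Phi_0\|,\ \|M(\omega,a-a_0)\|\lesssim\sqrt{mnd_0}\,R\lesssim n\sqrt{d_0/\lambda}.$$

It remains to bound $M(\omega,a_0)$. As $h$ ranges over $\mathbb R^k$, the vector $(\sigma'(\langle v_j^0,h\rangle))_j$ takes at most $(m+1)^k$ values, by Sauer's lemma. A Gaussian tail bound in $a_0$ and a union bound give, with high probability,
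$$\sup_h\Big|\sum_ja_{0,j}\sigma'(\langle v_j^0,h\rangle)v_j^0\Big|\lesssim1.$$
With high probability, each unit vector $h$ also has $\lesssim m^{2/3}$ indices with $|\langle v_j^0,h\rangle|\le m^{-1/3}$. This follows from the scalar case of Lemma 11 on a $1/m$-net of the sphere.

At most $m^{2/3}$ rows of $V$ move by more than $m^{-1/3}$. So, for any $h$, replacing $V_0$ by $V$ changes $\lesssim m^{2/3}$ gates. By (12) and $\sum_j|a_{0,j}||v_j-v_j^0|\lesssim1$, we get $|\Psi_i(a_0)|\lesssim m^{1/6}$. Then (13) gives $\|M(\omega,a_0)\|\lesssim\sqrt{nd_0}\,m^{1/6}$.

The width condition makes each of these three operator norms at most $\epsilon_0\sqrt{m\lambda}/2$. Lemma 4 applies. ∎

## Appendix C. The Network near Initialization

Assumption 4 holds in Appendices C–E.

For a backbone $u$, let $\mathcal E_u$ be the row space of $W_1$ if $d_0\ge4d_1$, and $\mathbb R^{d_0}$ otherwise. Let $\Pi_u$ be the orthogonal projection onto $\mathcal E_u$. Then $\dim\mathcal E_u\le4d_1$, and the network depends on $x$ only through $\Pi_ux$. Let $\mathcal K_u$ be the centered ball in $\mathcal E_u$ of radius $C\sqrt{d_1}$, for a large $C$.

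A *cell* is the set of all points of $\mathcal K_u$ with a given list of backbone gates $D^\ell=\operatorname{diag}(\sigma'(z^\ell))$. There are at most $2^{H\bar d}$ cells. Each is convex, since it is defined by sign conditions on the coordinates of the linear maps $W_\ell D^{\ell-1}\cdots D^1W_1$. On a cell, $z^H=Tx$ with $T=W_HD^{H-1}\cdots D^1W_1$. The cell is *regular* if it contains a ball of $\mathcal E_u$ of radius $\varrho$ and $s_{\min}(T)\ge\varrho$, where $\varrho$ is fixed by the next lemma.

**Lemma 9.** *There are deterministic $\varrho\gtrsim1$ and $R_0\approx d_0^{-1/2}$, with $R_0\le d_0^{-1/2}$, such that with high probability, for all $|u-u_0|\le R_0$ and $i\ne i'$:*

*(a) $|h_i|\le C\sqrt k$ and $\operatorname{dist}(h_i,\mathbb Rh_{i'})\ge c\varsigma^2\sqrt k$;*

*(b) $\Pi_u\bar x_i\in\mathcal K_u$, and $\Pi_ux_i$ lies in a regular cell.*

*Proof.* Steps 1–3 concern $u_0$. Their total failure probability is at most $Cn^2e^{-ck}$, which is at most $n^{-10}$ for large $C_0$.

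**Step 1: the forward pass.** Shifting a centered Gaussian cannot increase the probability of a centered ball. With chi-square bounds, this gives $|x_i|\le C\sqrt{d_0}$ and $\operatorname{dist}(x_i,\mathbb Rx_{i'})\ge c\varsigma\sqrt{d_0}$.

Suppose $c\varsigma\sqrt{d_{\ell-1}}\le|h^{\ell-1}|\le C\sqrt{d_{\ell-1}}$. Conditionally on $h^{\ell-1}$, the coordinates of $z^\ell$ are independent $\mathcal N(0,s^2)$ with $c\varsigma\le s\le C$. Except with probability $Ce^{-cd_\ell}$, we have $|z^\ell|\le C\sqrt{d_\ell}$, and at least $d_\ell/3$ coordinates exceed $s/10$. This carries the norm bounds to layer $\ell$.

Put $\gamma=c\varsigma/\bar d$ with $c$ small. For each sample and $1\le\ell<H$, define
$$A_\ell=\{j:z_j^\ell>\gamma\},\qquad I_\ell=\{j:|z_j^\ell|\le\gamma\}.$$
Then $|A_\ell|\ge d_\ell/3$. Also $|I_\ell|\le k$, except with probability $(d_\ell\gamma/s)^k\le e^{-k}$.

We may further assume $\|W_\ell\|_F\le C\sqrt{d_\ell}$ and $|W_1\bar x_i|\le C\sqrt{d_1}$. If $d_0\ge4d_1$, Lemma 12 gives $s_{\min}(W_1)\ge c$.

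**Step 2: separation.** Let $|h\wedge h'|$ be the area of the parallelogram spanned by two vectors. We show by induction that $|h^\ell(x_i)\wedge h^\ell(x_{i'})|\ge c\varsigma^2d_\ell$. Step 1 covers $\ell=0$.

Given the previous layer, the two pre-activations of each neuron have a covariance matrix $\Sigma$ with $\sqrt{\det\Sigma}\ge c\varsigma^2$. Consider the $2\times2$ determinant formed by the outputs of two neurons on the two samples.

- If $\Sigma_{12}\ge0$, all four pre-activations are positive with probability at least $1/16$. The determinant then equals that of the pre-activations, which is $\sqrt{\det\Sigma}$ times a standard Gaussian determinant.
- If $\Sigma_{12}<0$, the signs are $(+,-)$ and $(-,+)$ with probability at least $1/16$. The determinant then equals the product of the two diagonal pre-activations. These are independent Gaussians with variances $\Sigma_{11}$ and $\Sigma_{22}$.

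In either case, the absolute determinant exceeds $c\sqrt{\det\Sigma}$ with probability at least $1/32$. One neuron affects a fraction $2/d_\ell$ of the pairs. By the bounded differences inequality, at least a fraction $1/64$ of the pairs have this property, except with probability $e^{-cd_\ell}$. The squared area is the sum of the squared determinants, which completes the induction.

**Step 3: the input controls the nearly vanishing pre-activations.** Fix a sample, and condition on it and on all its pre-activations. The restrictions of the $W_{\ell+1}$ to $(h^\ell)^\perp$ remain independent Gaussian maps with their original laws.

Call gates $D^1,\dots,D^{H-1}$ *admissible* if each $D^\ell$ equals $1$ on $A_\ell$ and $0$ outside $A_\ell\cup I_\ell$. There are at most $2^{Hk}$ choices. Fix one, and put $D^0=I$, $A_0=\{1,\dots,d_0\}$ and $I_0=\emptyset$. Let $E_\ell$ select the coordinates in $I_\ell$, and define
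$$N_H=I_{k\times k},\qquad N_\ell=\begin{pmatrix}N_{\ell+1}W_{\ell+1}D^\ell\\ E_\ell\end{pmatrix}\quad(\ell=H-1,\dots,0).$$
With these gates, $N_0$ maps the input to all of $z^H$ and to the coordinates $I_\ell$ of each earlier $z^\ell$. Call these coordinates *selected*. We claim that $s_{\min}(N_\ell)\gtrsim1$ for all $\ell$.

Let $U_\ell$ consist of the vectors supported on $A_\ell$ and orthogonal to $h^\ell$. Its dimension is at least $d_\ell/3-1$. The matrix $N_{\ell+1}$ has at most $Hk$ rows and depends only on later layers. Apply Lemma 12 to $W_{\ell+1}|_{U_\ell}$, followed by the projection onto the row space of $N_{\ell+1}$. Except with probability $e^{-d_\ell/200}$,
$$s_{\min}(N_{\ell+1}W_{\ell+1}|_{U_\ell})\ge c\,s_{\min}(N_{\ell+1}).$$
Since $d_\ell\ge C_0k$, we can take a union bound over admissible gates.

To solve $N_\ell z=(b',b)$, take $z=E_\ell^\top b+p$, where $p\in U_\ell$ is the least-norm solution of
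$$N_{\ell+1}W_{\ell+1}p=b'-N_{\ell+1}W_{\ell+1}D^\ell E_\ell^\top b .$$
By induction $|z|\lesssim|b'|+|b|$, which proves the claim.

**Step 4: nearby weights.** Take $R_0=\Gamma^{-C}d_0^{-1/2}$ with $C$ large, and let $|u-u_0|\le R_0$. The pre-activations move by $\lesssim\sqrt{d_0}R_0$, and each $N_0$ moves by $\lesssim R_0$. Steps 1 and 2 therefore give (a), and show that $\Pi_ux_i$ and $\Pi_u\bar x_i$ lie in $\frac12\mathcal K_u$. The gates at $(u,x_i)$ are admissible, all unselected pre-activations have magnitude at least $\gamma/2$, and $s_{\min}(N_0)\gtrsim1$ still holds. The rows of $T$ are among those of $N_0$, so $s_{\min}(T)\gtrsim1$.

Let $\dot x$ be the least-norm vector such that $N_0\dot x$ is $+1$ at each selected open gate and $-1$ at each selected closed gate. Then $\dot x\in\mathcal E_u$ and $|\dot x|\lesssim1$. For a sufficiently small $s\gtrsim1$, the point $\Pi_ux_i+s\dot x$ satisfies every sign condition of the cell with margin at least $s$. The linear forms in these conditions have norm $\lesssim1$. So the cell contains a ball of radius $\gtrsim1$ around this point. ∎

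**Lemma 10.** *With high probability, $\alpha^2\approx m$ and $\|\Phi_0\|^2\approx mn$.*

*Proof.* The entries of $\Phi_0$ are nonnegative and $\lesssim1$, which gives both upper bounds. For the lower bound on $\alpha$ we use Hadamard powers, as in [18]. For $v\sim\mathcal N(0,2I/k)$, the formula of [4] reads
$$\mathbb E\,\sigma(\langle v,h_i\rangle)\sigma(\langle v,h_{i'}\rangle)=\frac{|h_i||h_{i'}|}{\pi k}F(Q_{ii'}),\qquad F(s)=\sqrt{1-s^2}+s(\pi-\arccos s),$$
where $Q$ is the Gram matrix of the normalized $h_i$. Since $F''(s)=(1-s^2)^{-1/2}$, all Taylor coefficients of $F$ are nonnegative, and that of $s^{2j}$ is at least $cj^{-5/2}$.

By Lemma 9(a), $Q_{ii'}^2\le1-c\varsigma^4$ for $i\ne i'$. For $j=\lceil C\varsigma^{-4}\log n\rceil$, the entrywise power of order $2j$ of $Q$ is therefore at least $I/2$. All entrywise powers are positive semidefinite. So the second moment matrix of a column of $\Phi_0$ has least eigenvalue $\gtrsim1$.

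Discarding columns with $|v|>2$ multiplies that matrix by a scalar at least $c$, because the length and direction of $v$ are independent. The remaining columns have squared norm $\lesssim n$. Lemma 11 and the width condition give $\alpha^2\gtrsim m$.

Each row of $\Phi_0$ has squared norm at least $\alpha^2$, so its sum is $\gtrsim m$. Testing against all-ones vectors gives $\|\Phi_0\|\gtrsim\sqrt{mn}$. ∎

## Appendix D. Proof of Lemma 8

Given $u_0$, fix a net of the ball $|u-u_0|\le R_0$ with mesh $2^{-H\bar d}m^{-4}$. The dimension of $u$ is $\lesssim d_0$, so the net can be chosen with log-cardinality $\lesssim d_0$. Thus Lemma 11, with a suitable $N\lesssim d_0$, applies at all net points simultaneously with high probability.

A hat marks a quantity evaluated at $(\hat u,V_0)$, where $\hat u$ is a net point. By the width condition, replacing $u$ by its nearest net point changes each backbone pre-activation by at most $\iota:=2^{-H\bar d}m^{-3}$. It changes each $\langle v_j^0,h_i\rangle$ by at most $1/m$.

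### D.1 High frequencies

Fix an even real Schwartz function $\chi$ whose Fourier transform is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Put $\chi_\Omega(s)=\Omega\chi(\Omega s)$, where $\Omega=\Gamma^C$. For a function $\varphi$ of at most linear growth, define
$$\varphi^{\rm lo}=\varphi*\chi_\Omega,\qquad \varphi^{\rm hi}=\varphi-\varphi^{\rm lo},\qquad [\varphi]=\big(\varphi(\langle v_j^0,\hat h_i\rangle)\big)_{ij}.$$
Thus $\hat\Phi=[\sigma]$ and $\hat S=[\sigma']$. Let $b_\tau$ be the indicator of $[-\tau,\tau]$.

Convolution with $\chi$ preserves affine functions, and $\sigma$ is affine on each half-line. By rapid decay and scaling, $\sigma^{\rm hi}$ and $(\sigma')^{\rm hi}$ have $L^\infty$ and $L^1$ norms at most $C$. Also $\|b_\tau^{\rm hi}\|_\infty\le C$ and $\|b_\tau^{\rm hi}\|_1\le C\tau$. The Fourier transforms of these three functions vanish on $(-\Omega,\Omega)$. For the low frequencies, using $(\sigma^{\rm lo})''=\chi_\Omega$, we have
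$$|b_\tau^{\rm lo}|\le C\Omega\tau,\qquad |(\sigma^{\rm lo})^{(j)}|\le C(2\Omega)^{j-1}\quad(j\ge1). \tag{14}$$

We claim that, with high probability, for all net points and all powers of two $\tau\in[1/m,1]$,
$$\|[\sigma^{\rm hi}]\|,\ \|[(\sigma')^{\rm hi}]\|\lesssim\sqrt m,\qquad \|[b_\tau^{\rm hi}]\|\lesssim\sqrt{m\tau+nd_0}. \tag{15}$$

Condition on the inputs and $u_0$. Let $\varphi$ be one of the three high-frequency functions, with $\tau=1$ for the first two. The columns of $[\varphi]$ are independent and have squared norm at most $Cn$.

By Lemma 9(a), the conditional variance of $\langle v,\hat h_i\rangle$ given $\langle v,\hat h_{i'}\rangle$ is at least $c\varsigma^4$. The Gaussian density bound shows that the diagonal entries of a column's second moment matrix are $\lesssim\tau$. For an off-diagonal entry, condition on $\langle v,\hat h_{i'}\rangle$ and apply Parseval's identity. The entry is at most
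$$\|\varphi\|_\infty\|\varphi\|_1\int_{|\xi|\ge\Omega}e^{-c\varsigma^4\xi^2}d\xi\le\tau/m$$
in absolute value, if the exponent in $\Omega$ is large. So the second moment matrix has norm $\lesssim\tau$. Lemma 11 gives $\|[\varphi]\|^2\lesssim m\tau+nd_0$, which proves (15).

### D.2 Low frequencies in mean square

Now condition on $u_0$ and $V_0$ only, so that the inputs are independent. We use $\|W_\ell\|\lesssim1$, $|v_j^0|\lesssim1$ and $\Pi_{\hat u}\bar x_i\in\mathcal K_{\hat u}$. These facts depend only on the weights.

Fix a net point, and let $\mathbf 1_i$ indicate that $\Pi_{\hat u}x_i$ lies in a regular cell. Define
$$\psi_\delta(h)=\sum_j\delta_j\sigma^{\rm lo}(\langle v_j^0,h\rangle),\qquad X_i(\delta)=\mathbf 1_i\,\psi_\delta(\hat h_i)^2,\qquad Y_i(\delta)=\mathbf 1_i\,|\hat D_i\nabla\psi_\delta(\hat h_i)|^2.$$
We prove that, for every $\delta$,
$$\mathbb EY_i(\delta)\lesssim\mathbb EX_i(\delta)+|\delta|^2. \tag{16}$$

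Let $\nu$ be the law of $\Pi_{\hat u}x_i$. It is Gaussian on $\mathcal E_{\hat u}$ with covariance $\varsigma^2I$, so its log-density has Lipschitz constant $\lesssim1$ on $\mathcal K_{\hat u}$. Fix a regular cell $\mathcal C$, and write $\|\cdot\|_{\mathcal C}$ for the norm of $L^2(\mathcal C,\nu)$. On this cell, the low-frequency network equals the smooth function $G(x)=\psi_\delta(D^HTx)$.

For $o\in\mathcal C$, put $G_s(x)=G(x+s(o-x))$. The map $x\mapsto x+s(o-x)$ sends $\mathcal C$ into itself. There is $s_0\gtrsim1$ such that, for $0\le s\le s_0$, its Jacobian determinant is at least $1/2$ and it changes the density of $\nu$ by a factor at most $2$. Changing variables gives
$$\|G_s\|_{\mathcal C}\le2\|G\|_{\mathcal C}\qquad(0\le s\le s_0).$$

By (14), $|\partial_s^jG_s(x)|\le\sqrt m\,|\delta|\,\Lambda^j$ for all $j\ge1$, with some $\Lambda\lesssim1$. Decrease $s_0$ so that $\Lambda s_0\le1$. The Taylor polynomial in $s$ of degree $p=\lceil\log_2m\rceil$ then approximates $G_s(x)$ within $\sqrt m|\delta|/(p+1)!\le|\delta|$.

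Apply Lemma 13 to this polynomial, regarded as taking values in $L^2(\mathcal C,\nu)$. Its derivative at zero is $\langle\nabla G(x),o-x\rangle$, so
$$\|\langle\nabla G(x),o-x\rangle\|_{\mathcal C}\le\frac{2p^2}{s_0}\Big(2\|G\|_{\mathcal C}+|\delta|\sqrt{\nu(\mathcal C)}\Big).$$

Take $o$ to be the center of the inscribed ball, and then that center shifted by $\varrho/2$ along a vector of an orthonormal basis of $\mathcal E_{\hat u}$. Subtracting the two expressions bounds the corresponding partial derivative of $G$. Summing over the basis gives
$$\int_{\mathcal C}|\nabla G|^2d\nu\lesssim\int_{\mathcal C}G^2d\nu+|\delta|^2\nu(\mathcal C).$$
Finally, $\nabla G=T^\top D^H\nabla\psi_\delta$, and the rows of $T$ lie in $\mathcal E_{\hat u}$. Hence $|\nabla G|\ge\varrho|D^H\nabla\psi_\delta|$. Summing over the disjoint regular cells proves (16).

### D.3 Passing to the sample

The $X_i$ and $Y_i$ are positive semidefinite quadratic forms in $\delta$, of norm $\lesssim m$, and are independent across $i$. Apply Lemma 11 to both families and use (16). With high probability, for all net points and all $\delta$,
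$$\sum_iY_i(\delta)\lesssim\sum_iX_i(\delta)+md_0|\delta|^2 .$$
On the event of Lemma 9, every $\mathbf 1_i$ equals $1$. We restore the high frequencies using (15) and $\|\operatorname{diag}(\delta)V_0\|_F\lesssim|\delta|$. This gives
$$\Big(\sum_i|\hat D_i\hat\Psi_i(\delta)|^2\Big)^{1/2}\lesssim|\hat\Phi\delta|+\sqrt{md_0}\,|\delta|. \tag{17}$$

Call $i$ *exceptional* for $\hat u$ if $\mathbf 1_i=1$ and some coordinate of $\hat z^H(x_i)$ has magnitude at most $\iota$. In a regular cell, each row of $T$ has norm at least $\varrho$. A union bound over cells and rows shows that, given the weights, $i$ is exceptional with probability at most $2^{H\bar d}k\iota/(\varrho\varsigma)\le1/n$. By the scalar case of Lemma 11, with high probability every net point has $\lesssim d_0$ exceptional indices.

Lastly, condition on everything except $a_0$. Each entry of $\hat\Psi(a_0)$ is a centered Gaussian with variance $\lesssim1$. A union bound gives, with high probability at every net point,
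$$\|\hat\Psi(a_0)\|_F\lesssim\sqrt{nd_0}. \tag{18}$$

### D.4 Leaving the net

Let $|\omega-\omega_0|\le R$ with $1/m\le R\le R_0$, and let $\hat u$ be the net point nearest to $u$. By Lemma 9(a),
$$|\langle v_j,h_i\rangle-\langle v_j^0,\hat h_i\rangle|\le C\sqrt k\,|v_j-v_j^0|+1/m .$$
Round the right side up to a power of two $\tau_j$. Then $\sum_j\tau_j^2\lesssim1$ and $\max_j\tau_j\lesssim R$. We also have $\tau_j\in[1/m,1]$ if the exponent in $R_0$ is large. In particular,
$$\|\Phi(\omega)-\hat\Phi\|_F\lesssim\sqrt n. \tag{19}$$

A gate can change only if its pre-activation is within $\tau_j$ of zero. So $|S_{ij}-\hat S_{ij}|\le b_{\tau_j}(\langle v_j^0,\hat h_i\rangle)$, and $\|S-\hat S\|$ is at most the norm of this nonnegative majorant.

Split the majorant by frequency. By (14), its low part has Frobenius norm at most $C\Omega(n\sum_j\tau_j^2)^{1/2}\lesssim\sqrt n$. Its high part consists of $O(\log m)$ groups of columns, each a submatrix of some $[b_\tau^{\rm hi}]$ with $\tau\lesssim R$. By (15),
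$$\|S-\hat S\|\lesssim\sqrt{nd_0}+\sqrt{mR}.$$

Now write
$$\Psi(\delta)-\hat\Psi(\delta)=(S-\hat S)\operatorname{diag}(\delta)V_0+S\operatorname{diag}(\delta)(V-V_0).$$
Each row of the last term has norm at most $R|\delta|$. Hence
$$\|\Psi(\delta)-\hat\Psi(\delta)\|_F\lesssim(\sqrt{nd_0}+\sqrt{mR})\,|\delta|. \tag{20}$$
Since $|a_0|\lesssim1$, the bounds (13), (18) and (20) prove (4).

For non-exceptional $i$ we have $D_i=\hat D_i$. The exceptional rows contribute $\lesssim d_0m|\delta|^2$ to $\sum_i|D_i\Psi_i(\delta)|^2$. So (17), (19) and (20) give
$$\Big(\sum_i|D_i\Psi_i(\delta)|^2\Big)^{1/2}\lesssim|\Phi(\omega)\delta|+\sqrt{md_0}\,|\delta| .$$
With (13), this proves (3). ∎

## Appendix E. Proofs for Section 4.2

### E.1 Proof of Theorem 6

Work on the events of (12) and Lemmas 8 and 10, none of which involves $y$. Put $A=C_1/3$ and $R=1/(d_0\Gamma^A)$. We have $B/\alpha\lesssim\sqrt{n/m}\le R\,\Gamma^{-A/2}$. For large $A$, this gives $R\ge41B/\alpha$, and also $1/m\le R\le R_0$. We verify the two conditions of Lemma 4.

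Define $N_\omega(\delta)=|\Phi(\omega)\delta|+\sqrt{md_0}\,|\delta|$. Inequality (3) says that $\|M(\omega,\delta)\|\le KN_\omega(\delta)$ with $K\lesssim\sqrt{d_0}$. By (11) and Grönwall's inequality, any $\omega,\omega'$ in the ball of radius $R$ satisfy
$$N_{\omega'}(\delta)\le e^{2KR}N_\omega(\delta)\le2N_\omega(\delta).$$
Integrating (11) and using $\alpha\gtrsim\sqrt m$,
$$|(\Phi(\omega')-\Phi_0)\delta|\le2KR\,N_{\omega_0}(\delta)\lesssim\Gamma^{-A}(|\Phi_0\delta|+\alpha|\delta|).$$
This gives condition (i) for large $A$.

Let $G_0$ be the supremum of $\|M(\omega,a_0)\|$ over the ball. By (4), $G_0\lesssim\sqrt m\,\Gamma^{-A/2}$. Suppose $w=(\omega,a)$ satisfies $|w-w_0|\le R$ and $|r(w)|\le5B$. The identity
$$\Phi(\omega)(a-a_0)=r(w)-r(w_0)-(\Phi(\omega)-\Phi_0)a_0$$
gives $|\Phi(\omega)(a-a_0)|\le6B+G_0R$. For every $\omega'$ in the ball, we conclude that
$$\|M(\omega',a)\|\le G_0+2KN_\omega(a-a_0)\le G_0+2K\big(6B+G_0R+\sqrt{md_0}\,R\big)\lesssim\sqrt m\,\Gamma^{-A/2}.$$
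This is at most $\epsilon_0\alpha$ for large $A$, which is condition (ii).

Lemma 4 gives (2). Its proof and Lemma 10 give $\lambda_{\min}\approx m$ and $\lambda_{\max}\approx mn$, so $\kappa\approx n$. ∎

### E.2 Proof of Theorem 7

By Hoeffding's inequality in $y$, with high probability $|\langle y,\Phi_0a_0\rangle|\lesssim\sqrt n$ and $|\Phi_0^\top y|\lesssim\sqrt{mn}$. Work also on the events of Appendix E.1.

Suppose $w=(\omega,a)\in\mathcal D$ has $f(w)\le n/8$. Then $\langle y,\Phi(\omega)a\rangle\ge n/2$. Decompose
$$\Phi(\omega)a=\Phi_0a_0+\Phi_0(a-a_0)+(\Phi(\omega)-\Phi_0)a .$$
By (11) and condition (ii), the last term has norm $\lesssim\sqrt m\,|w-w_0|$. Therefore
$$n\lesssim\sqrt n+\sqrt{mn}\,|w-w_0| .$$

Lemma 2 applies because $1.9/\lambda_{\max}\le1.95/L$. For $1\le t\le\kappa$, it gives $w_t\in\mathcal D$ and $|w_t-w_0|\le7B\sqrt{t/L}\lesssim\sqrt{t/m}$. So $f(w_t)\le n/8$ forces $n\lesssim\sqrt{nt}$, that is, $t\gtrsim n$. If instead $t>\kappa$, then $t\gtrsim n$ by Theorem 6. Taking $C_2$ large completes the proof. ∎

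## Appendix F. Auxiliary Lemmas

**Lemma 11.** *Let $X_i$ be independent positive semidefinite $d\times d$ matrices with $\|X_i\|\le b$, and let $\Sigma=\sum_i\mathbb EX_i$. For each integer $N\ge1$, with probability at least $1-2de^{-N/8}$,*
$$\tfrac12\Sigma-NbI\preceq\sum_iX_i\preceq2\Sigma+NbI .$$

*Proof.* Add $N$ deterministic summands $bI$, and conjugate all summands by $(\Sigma+NbI)^{-1/2}$. The new sum has mean $I$, and each summand has norm at most $1/N$. By the matrix Chernoff inequality [20, Theorem 1.1], such a sum has all eigenvalues in $[1/2,2]$, except with probability $2de^{-N/8}$. Undo the conjugation. ∎

**Lemma 12** ([5, Theorem II.13]). *If $G$ is a $p\times q$ matrix of independent standard Gaussians with $p\le q$, then $\mathbb P\big(s_{\min}(G)<\sqrt q-\sqrt p-s\big)\le e^{-s^2/2}$ for all $s>0$.*

**Lemma 13** (A. A. Markov's inequality). *A polynomial $Q$ of degree at most $p$ with values in a real Hilbert space satisfies*
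$$\|Q'(0)\|\le\frac{2p^2}{s_0}\max_{0\le s\le s_0}\|Q(s)\|.$$

*Proof.* Apply the classical scalar inequality to $\langle Q(s),e\rangle$ for each unit vector $e$. ∎
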